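# Case-Based Classification with Small Error Within a Polylogarithmic Factor of the Best Safe Dialogue

Claude

*Autonomous unpublished manuscript*

## Abstract

When many cases share a class, a dialogue in case-based reasoning (CBR) can stop once the class of the most similar case is certain, even if the case itself is not. We study how to select questions in this setting. There are $n$ cases and $d$ attributes with finite domains, and similarity is a weighted sum of local measures derived from metrics. Answers follow a known mixture of $m$ product distributions. We give a randomized strategy that reports the wrong class with probability at most $\varepsilon$. Its expected cost is $O(\log^4(ndm/\varepsilon))$ times that of the best strategy that is never wrong, and its running time is polynomial in the input size and $1/\varepsilon$. The error cannot be removed: no polynomial-time strategy that is never wrong achieves a polylogarithmic factor, unless NP has randomized quasi-polynomial algorithms.

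## 1 Introduction

In *conversational* CBR (CCBR), a system learns about a problem one question at a time [Aha *et al.*, 2001]. It should ask few questions and still reach the answer that a full description would give. McSherry [2003] used *case dominance* to characterize when a recommendation dialogue can safely stop, and compared attribute-selection strategies experimentally. He noted that his techniques depend on each outcome being represented by a single case, and left other areas of CBR open.

In diagnosis and classification, many cases share an outcome. Finding the best case can then cost arbitrarily more than finding its class, so a good retrieval strategy need not be a good classification strategy.

Work on sequential testing covers parts of this problem. For independent binary attributes, Deshpande *et al.* [2016] obtain a factor of 3 for one linear threshold function, which corresponds to two cases. They also obtain a logarithmic factor for ranking a set of linear scores, a task that can cost far more than classification. Ghuge *et al.* [2021] obtain $O(N^2\log N)$ for evaluating a function of $N$ halfspaces together with a witness. Applied to comparisons between cases, this is polynomial in the size of the case library. The guarantee of Navidi *et al.* [2020] is logarithmic in the length of an explicit list of possible users. Such a list is exponentially long for independent attributes.

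Blanc *et al.* [2021] allow errors. Under the uniform distribution, they obtain error $O(\varepsilon)$ with a factor equal to the total influence divided by $\varepsilon^2$. Their benchmark may also err, so it is stronger than ours. However, their factor can be of order $\sqrt d/\varepsilon^2$ with only two cases.

We obtain a factor polylogarithmic in $n$, $d$, $m$ and $1/\varepsilon$ against every strategy that stops by dominance, when answers follow a known mixture of $m$ product distributions. Classes, weights and question costs are arbitrary. If the local distances are metrics, every safe strategy stops by dominance. The main step is an inequality about decision trees. It says that a case with a non-negligible chance of winning is rarely dominated unless questions are spent on attributes that can be identified in advance.

In Section 2, we define the problem and show that error-free strategies are hard to optimize. In Section 3, we prove the inequality. In Section 4, we present our strategy, and in Section 5 we bound its cost. Section 6 gives our conclusions.

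## 2 CCBR in Classification

### 2.1 Similarity Measures

Each attribute $i\in\{1,\dots,d\}$ has a finite domain $\Omega_i$. The cases $C_1,\dots,C_n$, with $n\ge2$, are points of $\Omega=\prod_i\Omega_i$, and each has a class. The similarity of $C_j$ to a full description $x\in\Omega$ is
$$Sim(C_j,x)=\sum_i w_i\,sim_i(C_{ji},x_i),$$
where the weights $w_i\ge0$ and the tables $sim_i$ are rational. Following McSherry [2003], we call $Sim$ *regular* if each $1-sim_i$ is a metric.

Ties go to the case with the smaller index. By scaling and subtracting the index, we obtain integer scores $f_j(x)=\sum_i f_{ji}(x_i)$ that rank the cases in this way and never tie. The *winner* $W(x)$ is the index with the largest score. The *class of $x$* is the class of $C_{W(x)}$.

### 2.2 When Can a Class Be Safely Reported?

A *query* $Q$ assigns values to some attributes. We also write $Q$ for the set of those attributes. A *completion* of $Q$ is a point of $\Omega$ that agrees with it.

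**Definition 1** *A query is safe if all its completions have the same class. A case $C_j$ is dominated if there is a $k$ such that $f_k>f_j$ on every completion. A query is conclusive if all undominated cases have the same class.*

The following proposition uses the argument of McSherry's [2003] Theorem 3. Barceló *et al.* [2025] use the same idea to check explanations of nearest-neighbor classifiers.

**Proposition 1** *Every conclusive query is safe. If $Sim$ is regular, every safe query is conclusive.*

**Proof** The winner of any completion is undominated, which proves the first claim. For the second, let $C_j$ be undominated, and let $x$ complete the query with the values of $C_j$. By the triangle inequality, $x$ maximizes $f_j-f_k$ over completions for every $k$ at once. Hence $W(x)=j$. So every undominated case wins on some completion. □

### 2.3 Measures of Dialogue Performance

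Asking attribute $i$ has a rational cost $c_i>0$. With unit costs, the cost of a dialogue is its length.

The user has a hidden *type* $\Theta\in\{1,\dots,m\}$. Given $\Theta=\theta$, the answers $X_1,\dots,X_d$ have a product distribution $P_\theta=\prod_iP_{\theta i}$. All these probabilities are rational and part of the input. This covers independent attributes, naive Bayes models, and users who are copies of library cases with independent noise on each attribute.

**Definition 2** *$OPT$ is the least expected cost of an adaptive strategy that stops only at conclusive queries.*

No computational limit is placed on this strategy, and it may be taken to be deterministic. For regular measures, $OPT$ is the expected cost of the best safe strategy.

### 2.4 The Difficulty of Avoiding All Errors

In the Min-Rep problem, the $N$ vertices of a bipartite graph are partitioned into groups. A *superedge* is a pair of groups joined by an edge. We seek a smallest vertex set that contains both ends of some edge of every superedge. For each fixed $\lambda\in(0,1)$, approximating the optimum within $2^{\log^{1-\lambda}N}$ is NP-hard under quasi-polynomial reductions [Kortsarz, 2001].

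**Theorem 1** *Fix $\lambda\in(0,1)$. Unless NP has randomized quasi-polynomial algorithms, no randomized polynomial-time strategy that stops only at safe queries has expected cost at most $2^{\log^{1-\lambda}(nd)}\,OPT$ on all instances. This holds for regular measures, unit costs, and independent answers with full support.*

**Proof** Use unit weights, with local similarity 1 for equal values and 0 otherwise. Each vertex has a binary attribute. There are also $N+3$ *tag* attributes, whose values are the superedges and a blank.

Each superedge $\sigma$ has a negative case, with all vertex attributes 0 and all tags $\sigma$. Each edge $uv$ of $\sigma$ has a positive case, which differs from this only in having 1 at $u$ and $v$. Negative cases win ties. Let $x^*$ have all vertex attributes 1 and all tags blank. Its class is positive.

On $x^*$, asking the vertices of a Min-Rep solution dominates every negative case. Conversely, a safe query about $x^*$ with at most $N$ attributes leaves at least three tags unasked. Complete it with the values of the negative case of $\sigma$. That case then beats all cases of other superedges. Since the winner must be positive, both ends of some edge of $\sigma$ were asked. So any safe query about $x^*$ yields a solution that is no larger. If the query has more than $N$ attributes, take all vertices.

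Let each answer differ from that of $x^*$ with probability $1/(2d^2)$, uniformly over the other values. If the Min-Rep optimum is $M$, then $OPT\le M+1$. Simulating a strategy with factor $\rho$ on $x^*$ gives a solution of expected size at most $2\rho(M+1)$. Since $nd$ is polynomial in $N$, the cited hardness result, with a smaller $\lambda$, completes the proof. □

## 3 The Cost of Dominating a Plausible Case

A *plan* is a deterministic decision tree that may stop anywhere and never repeats a question. We write $S$ for the random set of attributes it asks, and $y(S)=\sum_{i\in S}y_i$.

**Definition 3** *A packing system $K$ consists of at most $n$ rows $\sum_i a_{ki}(x_i)\le b_k$, with integers $a_{ki}(v)\ge0$ and $b_k$. We also write $K$ for its set of solutions. A query refutes $K$ if its answers satisfy $\sum_{i\in Q}a_{ki}(x_i)>b_k$ for some $k$.*

The set $K_j=\{x:W(x)=j\}$ is a packing system. Start from the rows $f_k-f_j\le0$, and move the minimum of each term to the right-hand side. A query then refutes $K_j$ exactly when $C_j$ is dominated.

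Throughout this section, $\mu=\prod_i\mu_i$ is a product distribution and $\mu(K)\ge p>0$. We construct weights $y_i$ with polylogarithmic sum such that any plan that often refutes $K$ collects substantial weight.

### 3.1 A Relaxed System

Put $\eta=10^{-6}$, $\ell_0=\lceil4\ln(2/p)\rceil$ and $A_\ell=2n\cdot20^\ell$. Choose an integer $\Lambda=O(\log(2nd/p))$ such that
$$e^\Lambda>10A_{\ell_0},\qquad (nd^2+1)e^{-\Lambda}\le\eta p .$$
Set
$$t=\eta^2/\Lambda,\qquad L=36\Lambda^2/t,\qquad s_0=\eta/(4L).$$

We first rescale the rows. For independent $z_i,\xi_i\sim\mu_i$, let
$$v_{ki}=E\min\{1,(a_{ki}(z_i)-a_{ki}(\xi_i))^2\}.$$
Multiply row $k$ by $3\Lambda$, and then halve it repeatedly until $\sum_iv_{ki}\le4L$. We keep the same notation for the rescaled rows.

Call a row *dense* if it was halved at least once, and *sparse* otherwise. A dense row has $\sum_iv_{ki}\ge L$. By integrality, a refutation of a sparse row exceeds $b_k$ by at least $3\Lambda$.

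Fix $s\in[0,s_0]$. A *configuration* $\omega$ gives each attribute a triple $\omega_i=(z_i,\xi_i,\chi_i)$, consisting of a value, a comparison value and a binary *mark*. It is *standard* if all these entries are independent, $z_i,\xi_i\sim\mu_i$, and $\Pr[\chi_i=1]=s$. Writing $x_+=\max\{x,0\}$, define
$$\pi(x)=\min\{x_+,\Lambda x^2\},\qquad 
\tilde a_{ki}(\omega_i)=a_{ki}(z_i)-\chi_i\,\pi\big(a_{ki}(z_i)-a_{ki}(\xi_i)\big),$$
$$\phi_k(\omega)=\exp\Big(\sum_i\tilde a_{ki}(\omega_i)-b_k\Big),\qquad \Phi(\omega)=\sum_k\phi_k(\omega).$$
A mark thus gives each row a *discount*. Note that $0\le\tilde a_{ki}(\omega_i)\le a_{ki}(z_i)$, and that $\Phi\le n$ whenever $z\in K$.

Let $H_\ell(x)=(1-x/A_\ell)_+$ and $F_\ell(s)=E\,H_\ell(\Phi)$ for a standard configuration. Then $p/2\le F_\ell(s)\le1$, and $F_\ell(s)$ is nondecreasing in both $\ell$ and $s$. For $0\le\ell<\ell_0$, put
$$R_i=E\big[H_{\ell+1}(\Phi|_{\chi_i=1})-H_{\ell+1}(\Phi|_{\chi_i=0})\big]\ge0,\qquad y_i=\frac{800R_i}{F_\ell(s)}.\tag{1}$$
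The next two subsections apply to every choice of $\ell$ and $s$.

### 3.2 Forcing a Large Violation

The next proof uses the hybrid construction of O'Donnell *et al.* [2005]. Summing absolute changes along the hybrids would lose too much on rows with many small terms. We therefore control the cancellation within each row by an exponential bound in the style of de la Peña [1999], and charge only the discounts.

**Lemma 1** *Suppose the pairs $(Y_i,\omega_i)$ are independent across attributes, $Y\sim\mu$, and $\omega$ is standard. Run a plan on $Y$. Let $\mathcal A$ be an event determined by $S$ and the pairs $(Y_i,\omega_i)$ with $i\in S$. If $\Pr[\mathcal A\text{ and }\Phi(\omega)<e^\Lambda]\le e^{-\Lambda}$, then*
$$\Pr[\mathcal A]\le E\,y(S)/50+\eta .$$

**Proof** Write $A=A_\ell$ and $H=H_{\ell+1}$, so that $H(x)=(1-x/(20A))_+$. Let the plan ask $i_1,\dots,i_T$, and let $\omega'$ be an independent standard configuration. Let $\omega^q$ equal $\omega'$ on $i_1,\dots,i_q$ and $\omega$ elsewhere.

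Condition on the pairs $(Y_i,\omega_i)$ at the first $q-1$ questions. This determines whether there is a $q$-th question and which attribute it asks. If there is one, then $\omega^{q-1}$ is standard under this conditioning, and $\omega^q$ is obtained by independently resampling its coordinate $i_q$. Similarly, $\omega^T$ is standard and independent of $\mathcal A$.

Walk backwards from $\omega^T$ to $\omega^0=\omega$. Split the change at each attribute $i$ into three moves, and attach a factor $\gamma_k\in(0,1]$ to each move and row.

1. Remove the mark of $\omega'_i$, if present. Let $\gamma_k=e^{-x}$, where $x$ is the discount removed from row $k$.
2. Replace $z'_i$ by $z_i$. Let $\gamma_k=e^{-\pi(\Delta)}$, where $\Delta=a_{ki}(z_i)-a_{ki}(z'_i)$.
3. Install $\xi_i$ and $\chi_i$. Let $\gamma_k=1$.

Number the moves $u=1,2,\dots$, and write $\phi_k(u)$ and $\gamma_k(u)$ for the weight after move $u$ and the factor of that move. The ratio $\phi_k(u)\gamma_k(u)/\phi_k(u-1)$ equals 1 for the first kind of move. It equals $e^{\Delta-\pi(\Delta)}\le e^{1/4}$ for the second kind, and is at most 1 for the third.

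*Cancellation within a row.* Taken in the order in which the plan asks, each $\Delta$ is symmetric given the past. Put $x=\Lambda|\Delta|$. If $x\ge1$, the two possible values of $e^{\Lambda(\Delta-\pi(\Delta))}$ are 1 and $e^{-x}$. If $x<1$, their sum is
$$e^{x-x^2}+e^{-x}=2e^{-x^2/2}\cosh(x-x^2/2)\le2 .$$
So the conditional mean is at most 1. Apply Markov's inequality and a union bound. Except with probability $nd^2e^{-\Lambda}$, the sum of $\Delta-\pi(\Delta)$ is at most 1 for every row and every interval of questions. Call such an outcome *ordinary*.

Fix an ordinary outcome, a row $k$ and a move $v$. Put $\Gamma_u=\prod_{u<l\le v}\gamma_k(l)$. Then $\phi_k(v)\Gamma_u\le e\,\phi_k(u)$ for $0\le u\le v$. Multiplying the identity
$$1=\Gamma_0+\sum_{u=1}^v\Gamma_u(1-\gamma_k(u))$$
by $\phi_k(v)$, and then summing over $k$, gives
$$\Phi_v\le e\Big(\Phi_0+\sum_{u=1}^v(\Phi_u-\Phi_u^-)\Big),\tag{2}$$
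where $\Phi_u=\sum_k\phi_k(u)$ and $\Phi_u^-=\sum_k\phi_k(u)\gamma_k(u)$.

*Crossing from $A$ to $10A$.* Let $D=\sum_u\big(H(\Phi_u^-)-H(\Phi_u)\big)$, a sum of nonnegative terms. Suppose the outcome is ordinary, $\Phi(\omega^T)\le A$ and $\Phi(\omega)>10A$. Let $v$ be the first move with $\Phi_v>10A$.

If $\Phi_v\ge20A$, then $\Phi_v^-\le e^{1/4}\Phi_{v-1}\le13A$ gives $D\ge7/20$. Otherwise, $H$ is linear on all the values in (2), and $D\ge(10/e-1)/20$. In both cases $D\ge1/8$.

*The mean of $D$.* Condition as in the second paragraph of the proof, with $i_q=i$. The first move contributes $sR_i$ in expectation. For the second move, $\Phi_u$ and $\Phi_u^-$ are the values of $\Phi$ with coordinate $i$ equal to $(z_i,z_i',0)$ and $(z_i,z_i',1)$, respectively. This move therefore contributes $R_i$. The third contributes nothing. Hence $E\,D\le2\sum_i\Pr[i\in S]R_i$.

Combining these facts with $e^\Lambda>10A$ gives
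$$\Pr[\mathcal A]\,\Pr[\Phi(\omega^T)\le A]\le16\sum_i\Pr[i\in S]R_i+(nd^2+1)e^{-\Lambda}.$$
The result follows because $\Pr[\Phi(\omega^T)\le A]\ge\max\{p,F_\ell(s)\}$. □

### 3.3 From Refutations to Large Violations

A refutation may exceed $b_k$ only slightly, while Lemma 1 needs a large violation. The missing margin will come either from the unasked attributes or from a little noise.

We use a standard decoupling fact. Let $Z_1,\dots,Z_d$ be independent, and let $\kappa$ be a random variable with at most $n+1$ values. Independently of these, let $U$ contain each attribute independently with a common probability at most $t$. By independence and the chain rule for mutual information,
$$I(\kappa;Z_U\mid U)\le t\sum_iI(\kappa;Z_i\mid Z_1,\dots,Z_{i-1})\le t\ln(n+1)\le\eta^2 .\tag{3}$$
By Pinsker's inequality, replacing $Z_U$ with an independent copy changes the law of $(\kappa,U,Z_U)$ by at most $\eta$ in total variation.

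**Lemma 2** *Under $\mu$, every plan refutes $K$ with probability at most $E\,y(S)+10^{-3}$.*

**Proof** At each refuting leaf, fix a refuted row $k$. Call the leaf *wide* if $\sum_{i\notin S}v_{ki}\ge32\Lambda$, and *narrow* otherwise. We apply Lemma 1 once to each kind of leaf, with different couplings of $Y$ and $z$. In each application, $\xi$ and $\chi$ are independent of $(Y,z)$. We let $\kappa$ be the chosen row at leaves of that kind, and 0 at other leaves.

*Discounts.* Apply (3) to $z$ and the set $U$ of marked attributes. After decoupling, and given any nonzero value of $\kappa$, the sum
$$\sum_{i\in U}\min\{1,(a_{\kappa i}(z_i)-a_{\kappa i}(\xi_i))^2\}$$
has mean at most $4Ls\le\eta$. When this sum is below 1, the total discount of row $\kappa$ is at most $\Lambda$. So in either application, the probability that $\kappa\ne0$ and this discount exceeds $\Lambda$ is at most $2\eta$.

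*Wide leaves.* Take $z=Y$. Let $\mathcal A$ be the event that the leaf is wide and that its row $k$ has discount at most $\Lambda$ on $S$. Then $\Pr[\mathcal A]\ge\Pr[\text{wide}]-2\eta$.

The unasked attributes contribute at least
$$\sum_{i\notin S}(1-\chi_i)\min\{1,a_{ki}(z_i)\}$$
to row $k$. Since $a_{ki}\ge0$, we have $E\min\{1,a_{ki}(z_i)\}\ge v_{ki}/2$. Given the data on $S$, the displayed sum therefore has independent terms in $[0,1]$ and mean at least $8\Lambda$. By the Chernoff bound, it is at least $4\Lambda$ except with probability $e^{-\Lambda}$. On $\mathcal A$, this gives $\Phi(\omega)\ge e^{3\Lambda}$. By Lemma 1,
$$\Pr[\text{wide}]\le E\,y(S)/50+3\eta .$$

*Narrow leaves.* Obtain $z$ from $Y$ by resampling each attribute independently with probability $t$. For $\kappa\ne0$, put
$$G=\sum_i\big(a_{\kappa i}(z_i)-a_{\kappa i}(Y_i)\big).$$
Apply (3) to $Y$ and the resampled set. After decoupling, and given $\kappa=k$, the sum $G$ has independent symmetric terms $G_i$. In particular, $G\ge0$ with probability at least $1/2$.

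If the row is dense, then $\sum_iE\min\{1,G_i^2\}\ge tL=36\Lambda^2$. By the Chernoff bound, $\sum_iG_i^2\ge18\Lambda^2$ with probability at least $1/2$. Given the magnitudes $|G_i|$, the Paley–Zygmund inequality gives $G^2\ge\frac12\sum_iG_i^2$ with probability at least $1/12$. So $G\ge3\Lambda$ with probability at least $1/48$.

A refuted sparse row already has margin $3\Lambda$. Undoing the decoupling, with probability at least $\Pr[\text{narrow}]/48-\eta$ the leaf is narrow and
$$\sum_{i\in S}a_{\kappa i}(Y_i)+G\ge b_\kappa+3\Lambda .$$

Given a narrow leaf, the terms $G_i$ with $i\notin S$ are independent and symmetric, and $\sum_{i\notin S}E\min\{1,G_i^2\}\le32\Lambda t\le\eta$. Use a union bound for terms of magnitude above 1 and Chebyshev's inequality for the rest. This shows that their sum exceeds 1 with probability at most $\eta$.

Let $\mathcal A$ be the event that the leaf is narrow and $\sum_{i\in S}\tilde a_{\kappa i}(\omega_i)\ge b_\kappa+\Lambda$. Allowing for the discounts, we have shown that $\Pr[\mathcal A]\ge\Pr[\text{narrow}]/48-4\eta$. Since all $\tilde a_{ki}$ are nonnegative, $\mathcal A$ implies $\Phi(\omega)\ge e^\Lambda$. By Lemma 1,
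$$\Pr[\text{narrow}]\le48\big(E\,y(S)/50+5\eta\big).$$
The two bounds sum to at most $E\,y(S)+243\eta$. □

**Theorem 2** *Let $K$ be a packing system with at most $n$ rows, and let $\mu$ be a product distribution with $\mu(K)\ge p$. There are weights $y_i\ge0$ with $\sum_iy_i=O(\log^4(2nd/p))$ such that every plan satisfies*
$$\Pr[\text{the plan refutes }K]\le E\,y(S)+10^{-3}.$$
*Such weights can be computed with failure probability at most $\delta$, in time polynomial in the input size, $1/p$ and $\log(1/\delta)$.*

**Proof** By Lemma 2, the weights (1) satisfy the inequality for all $\ell$ and $s$. Differentiating in each mark probability gives $\sum_iR_i=F'_{\ell+1}(s)$. This is the Margulis–Russo formula.

Choose $\ell$ uniformly from $\{0,\dots,\ell_0-1\}$ and $s$ uniformly from $[0,s_0]$. Since $p/2\le F_\ell\le1$,
$$E\ln\frac{F_{\ell+1}(s)}{F_\ell(s)}\le\frac14,\qquad E\,\frac{F'_{\ell+1}(s)}{F_{\ell+1}(s)}\le\frac{\ln(2/p)}{s_0}.$$
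Both random quantities are nonnegative. By Markov's inequality, some choice makes each at most four times its bound. For that choice,
$$\sum_iy_i\le3200\,e\ln(2/p)/s_0=O(\Lambda^4).$$

Each $R_i$ and $F_\ell$ is the mean of an efficiently sampled variable in $[0,1]$, and each is $d$-Lipschitz in $s$. Also, $F_\ell\ge p/2$. We may therefore try every $\ell$ and every $s$ on a polynomially fine grid, estimate each $y_i$ from above to within $1/d$, and keep the vector with the smallest sum. □

## 4 An Attribute-Selection Strategy

Our strategy has two reasons for asking a question. One is that the answer is informative now. The other is that Theorem 2 has repeatedly given the attribute weight. We record the latter with credits, as in the primal-dual method of Deshpande *et al.* [2016].

Fix $0<\varepsilon<1/2$. At a query $Q$, let $P_Q$ be the posterior distribution. Let $\bar P=\prod_{i\notin Q}\bar P_i$ be the product of its marginals on the unasked attributes. Call $Q$ *open* if every class has posterior probability at most $1-\varepsilon/2$.

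We use the squared Hellinger distance $h(P,P')=1-\sum_v\sqrt{P(v)P'(v)}$. It is at most the relative entropy, and it satisfies $h(P,P'')\le2h(P,P')+2h(P',P'')$. Total variation distance is at most $\sqrt{2h}$.

### 4.1 Gains

A *hypothesis* $\alpha=(\theta,j)$ is the event that $\Theta=\theta$ and $W(X)=j$. Let $q_\alpha$ be its posterior probability, and let $P_{\alpha i}$ be the law of $X_i$ given $Q$ and $\alpha$. Write $\alpha\not\sim\alpha'$ if the cases of two hypotheses have different classes. Define
$$\Psi=\sum_{\alpha\not\sim\alpha'}(q_\alpha q_{\alpha'})^{1/4},\qquad 
\nu_\alpha=\frac1\Psi\sum_{\alpha':\,\alpha'\not\sim\alpha}(q_\alpha q_{\alpha'})^{1/4},$$
where the first sum is over ordered pairs. This is a variant of the pair potential of Golovin *et al.* [2010]. At an open query, $\Psi\ge\sum_{\alpha\not\sim\alpha'}q_\alpha q_{\alpha'}\ge\varepsilon/2$. Put
$$V(Q)=\mathrm{Ent}(\Theta\mid Q)+\ln(1+2\Psi/\varepsilon)+\frac{d-|Q|}{d},$$
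where Ent denotes Shannon entropy in nats. Then $0\le V\le V_{\max}=O(\log(nm/\varepsilon))$. The *gain* $g_i$ is the expected decrease in $V$ if attribute $i$ is asked next.

**Lemma 3** *At an open query, every unasked attribute satisfies*
$$g_i\ge\sum_\theta P_Q(\theta)\,h(P_{\theta i},\bar P_i)+\frac12\sum_\alpha\nu_\alpha h(P_{\alpha i},\bar P_i)+\frac1d .$$

**Proof** The expected decrease in entropy is the average relative entropy of $P_{\theta i}$ with respect to $\bar P_i$. This gives the first term.

The answer $v$ multiplies $q_\alpha$ by $P_{\alpha i}(v)/\bar P_i(v)$. In expectation, a term of $\Psi$ is therefore multiplied by
$$\sum_v\bar P_i(v)^{1/2}\big(P_{\alpha i}(v)P_{\alpha' i}(v)\big)^{1/4}\le1-\tfrac12h(P_{\alpha i},\bar P_i)-\tfrac12h(P_{\alpha' i},\bar P_i).$$
So $\Psi$ falls by at least $\Psi\sum_\alpha\nu_\alpha h(P_{\alpha i},\bar P_i)$ in expectation. Concavity of the logarithm and $2\Psi/\varepsilon\ge1$ give the second term. The third is immediate. □

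### 4.2 Credits

Put $\zeta=10^{-3}$, $\beta=10^{-6}$ and $p=\big(\zeta\varepsilon/(2n^2m^2)\big)^4$. At an open query, use sampling to select a set of *significant* hypotheses. It must include all those with $q_\alpha>p$ and none with $q_\alpha<p/2$. Each omitted hypothesis has $\nu_\alpha\le\zeta/(nm)$, so their total weight is at most $\zeta$.

Let $\alpha=(\theta,j)$ be significant. With the answers in $Q$ substituted, $K_j$ is a packing system on the unasked attributes. Its probability under $P_\theta$ is at least $q_\alpha\ge p/2$. Let $y^\alpha$ be the weights that Theorem 2 provides for it. Choose rational *rates* $r_i$ with
$$0\le r_i-\sum_{\alpha=(\theta,j)\text{ significant}}\nu_\alpha\big(y_i^\alpha+h(P_{\alpha i},P_{\theta i})\big)\le\frac1d .$$
Relative entropy with respect to a product distribution is at least the sum of the marginal relative entropies. Hence $\sum_ih(P_{\alpha i},P_{\theta i})\le\ln(2/p)$, and
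$$\sum_ir_i=O(\log^4(ndm/\varepsilon)).\tag{4}$$

The strategy is shown in Figure 1.

```
algorithm CREDIT
begin
    if the empty query is conclusive, report its class and stop
    set the clock τ and all credits to 0
    repeat
        estimate each class's posterior probability to within ε/8
        if some estimate is at least 1 − 5ε/8, report that class and stop
        for each unasked i, compute r_i and an estimate ĝ_i in [g_i, 2g_i]
        advance τ, increasing each unasked i's credit at rate r_i,
            until some unasked i has credit c_i or has τ·ĝ_i ≥ β·c_i
        ask one such i and add the answer to Q
end
```

Figure 1. CCBR with credits. The clock advances by zero if a condition already holds.

## 5 Dialogue Efficiency

Fix an optimal deterministic strategy $T^*$. Let $S^*$ be the set of attributes it would ask the actual user, and let $C^*=\sum_{i\in S^*}c_i$. We will show that the clock cannot run for long without giving $S^*$ more credit than it can hold. Until the last paragraph of the proof of Theorem 3, we assume that all estimates are accurate. In particular, the clock runs only at open queries.

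For a plan $T$ and weights $u_i\ge0$, let $T^u$ follow $T$ but stop before any question that would make $u(S)>\zeta$. By Markov's inequality, it stops early with probability at most $E\,u(S)/\zeta$, where $S$ is the set asked by $T$.

**Lemma 4** *Let $P$ and $P'$ be product distributions with $h(P_i,P_i')\le u_i$ for all $i$. The laws of the leaf reached by $T^u$ under $P$ and $P'$ differ by at most $\sqrt{2\zeta}$ in total variation.*

**Proof** Suppose $u(S)\le x\le1$ on every path of a plan. We claim that $\sum_{\text{leaves}}\sqrt{P(\text{leaf})P'(\text{leaf})}\ge1-x$. If the root asks $i$, induction on depth bounds this sum below by $(1-u_i)(1-x+u_i)\ge1-x$. Take $x=\zeta$. □

**Lemma 5** *Suppose the clock is running at time $\tau>0$ and query $Q$, and that $P_Q[C^*>\tau]\le1/4$. Then $P_Q[r(S^*\setminus Q)>\beta]\ge1/2$.*

**Proof** Let $T$ simulate $T^*$, using the answers in $Q$ without charge. Let it stop before any question that would make its cost exceed $\tau$ or make $r(S)>\beta$. Say that $T$ *completes* if it reaches a leaf of $T^*$. While the clock runs, $g_i\le\beta c_i/\tau$ for every unasked $i$. So every path of $T$ has $g(S)\le\beta$ and $r(S)\le\beta$.

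For a significant $\alpha=(\theta,j)$, put $u_i^\alpha=y_i^\alpha+h(P_{\theta i},\bar P_i)$. By Lemma 3 and the definition of the rates,
$$\sum_{\alpha\text{ significant}}\nu_\alpha u^\alpha(S)\le2r(S)+4g(S)\le6\beta .$$
By Theorem 2, the plan $T^{u^\alpha}$ refutes $K_j$ with probability at most $2\zeta$ under $P_\theta$. Lemma 4 then gives
$$\bar P[T\text{ refutes }K_j]\le2\zeta+\sqrt{2\zeta}+E_{\bar P}\,u^\alpha(S)/\zeta .$$

If $T$ completes, its answers together with $Q$ are conclusive. For every pair $\alpha\not\sim\alpha'$, at least one of the two cases is then dominated. Average over pairs with the weights $(q_\alpha q_{\alpha'})^{1/4}/\Psi$, both of whose marginals are $\nu$. Allowing for the omitted hypotheses, we obtain
$$\bar P[T\text{ completes}]\le2\big(3\zeta+\sqrt{2\zeta}+6\beta/\zeta\big)<0.11 .$$

To return to $P_Q$, fix a type $\theta$ and put $u_i=h(P_{\theta i},\bar P_i)$. Apply Lemma 4 to the event that $T^u$ stops earlier than $T$ or completes. This gives
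$$P_\theta[T\text{ completes}]\le0.11+E_{\bar P}\,u(S)/\zeta+\sqrt{2\zeta}.$$
Averaging over $\theta$ and using Lemma 3 gives
$$P_Q[T\text{ completes}]\le0.11+\beta/\zeta+\sqrt{2\zeta}<1/4 .$$
Finally, $T$ completes whenever $C^*\le\tau$ and $r(S^*\setminus Q)\le\beta$. The lemma follows. □

**Theorem 3** *Consider any additive similarity measure on finite domains, any assignment of classes, and any positive question costs. Suppose the answers follow a known mixture of $m$ product distributions. For $0<\varepsilon<1/2$, CREDIT reports the class of $X$ with probability at least $1-\varepsilon$, and its expected cost is*
$$O\big(\log^4(ndm/\varepsilon)\big)\cdot OPT .$$
*It runs in time polynomial in the input size and $1/\varepsilon$. If the measure is regular, this bound holds against every safe strategy.*

**Proof** We may assume that the empty query is not conclusive, so $OPT\ge\min_ic_i$. At every open query $g_i\ge1/d$, so each round that does not stop asks a question. Let $\tau_{\rm end}$ be the final clock time.

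*The clock.* Call a running time $\tau$ *good* if the current query satisfies $P_Q[C^*>\tau]\le1/4$. By Markov's inequality, the probability that the clock is running at $\tau$ and $\tau$ is not good is at most $4\Pr[C^*>\tau]$. The expected total length of such times is therefore at most $4\,OPT$.

At a good time, Lemma 5 shows that $S^*$ receives credit at a conditional expected rate of at least $\beta/2$. No attribute's credit exceeds its cost, so $S^*$ receives at most $C^*$ in all. Hence
$$E\,\tau_{\rm end}\le(4+2/\beta)\,OPT.\tag{5}$$

*The questions.* The questions asked because their credit is full cost no more than the total credit issued. By (4), this is $O(\log^4(ndm/\varepsilon))\,\tau_{\rm end}$.

Any other question, asked at time $\tau$, costs at most $2\tau g_i/\beta$. Let $\tau_l$ be the time of the $l$-th question of either kind, with $\tau_0=0$. Let $V_l$ be the value of $V$ after its answer, and let $V_0$ and $V_{\rm end}$ be the initial and final values. Each $\tau_l$ is determined before the answer, and all gains are nonnegative. So the expected cost of these other questions is at most
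$$\frac2\beta E\sum_l\tau_l(V_{l-1}-V_l)
=\frac2\beta E\sum_l(\tau_l-\tau_{l-1})(V_{l-1}-V_{\rm end})
\le\frac2\beta V_{\max}\,E\,\tau_{\rm end}.$$
Together with (5), this proves the cost bound. The reported class has posterior probability at least $1-3\varepsilon/4$.

*The estimates.* Each posterior is an explicit mixture of product distributions. We can therefore estimate the $q_\alpha$ to any inverse-polynomial accuracy, both at $Q$ and after each possible next answer. This suffices for $V$ and $\nu$. It also suffices for the gains, because $g_i\ge1/d$. The laws $P_{\alpha i}$ of significant hypotheses are estimated by rejection sampling, and Theorem 2 supplies $y^\alpha$. At most $d$ questions are asked, and $1/p$ is polynomial in $nm/\varepsilon$.

By repetition, make the probability that any estimate fails at most $\min\{\varepsilon/4,\ \min_ic_i/\sum_ic_i\}$. Couple the strategy with one in which every failed estimate is replaced by an accurate one. The analysis above applies to the latter strategy. Failures add at most $\varepsilon/4$ to the error and at most $\min_ic_i\le OPT$ to the expected cost. □

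## 6 Conclusions

We have extended the study of safe CCBR dialogues to libraries in which many cases share a class. For regular measures, dominance still determines when a dialogue can safely stop, but the best safe strategy is hard to approximate within any polylogarithmic factor. If an inverse-polynomial probability of error is accepted, a polylogarithmic factor can be achieved in polynomial time under any known mixture of product distributions.

Our constants are large, and we do not claim that the exponent 4 is optimal. Our benchmark must also justify its answer by dominance. We leave open whether a similar guarantee holds against strategies that are themselves allowed to err.
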